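# Sparse Sequence Memory in Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes a time-invariant linear recurrent network needs in order to store stably every sequence of $N$ inputs in $\mathbb R^L$ with $s$ non-zero entries in total. Unstructured linear measurements need order $s\log(eLN/s)$ coordinates. The known bounds for recurrent networks are larger by polylogarithmic factors, and we ask whether recurrence really has a price. We prove that $O(s\log(eLN/s)+N\log N)$ nodes suffice, which is optimal once the first term dominates. We also prove that no choice of weights attains the unstructured rate in all regimes. For inputs of a fixed density $f$, these results locate a threshold at order $\log M$ input channels, where $M$ is the number of nodes. Above it, sparsity lengthens the memory by the optimal factor $\Theta(1/(f\log(e/f)))$. Below it, no network is asymptotically better than a delay line.

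## 1 Introduction

Keeping a long stream of observations in a state of fixed size is a basic task in reservoir computing, in models of working memory, and in the state-space layers used for sequence learning [11, 15]. For generic inputs, a linear network with $M$ nodes retains at most $M$ numbers [14, 20]. Many streams, such as spike trains, tokens or the edges of an evolving graph, are sparse, and one expects to remember them for longer.

Ganguli and Sompolinsky [9] viewed the state as a compressed measurement of the past. Using a replica calculation, they predicted that typical sparse sequences can be recovered over a horizon exceeding $M$. Charles, Yap and Rozell [5] proved a guarantee for all sparse sequences at once: with one input channel, order $s\log^4N$ nodes give the restricted isometry property. Charles, Yin and Rozell [6] obtained order $s\log^5(LN)$ for $L$ channels. Work on structured random matrices improves these bounds to $s\log^2s\,\log N$ for one channel [13], and to $s\log^2 s\,\log^2(LN)$ for block diagonal designs with at least $N$ rows [7].

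To our knowledge, the only lower bound available for all networks is the one that holds for all matrices, of order $s\log(eLN/s)$. Stronger bounds are known for randomly subsampled Fourier and Hadamard matrices [2, 3] and, by an observation of Bourgain, for subsets of the Walsh system (see [12, 19]). They do not cover a network with freely chosen eigenvalues or non-normal connectivity. It has therefore been open whether a well-designed recurrence can match unstructured compressed sensing.

We show that the answer depends on the number of channels, and for inputs of fixed density we determine the threshold up to a constant factor. The upper bound avoids chaining: we compare a Gaussian supremum with the value of a sequential game, and bound that value by a martingale argument. The lower bound uses only the shift invariance of the set of sequences that the network forgets.

Section 2 gives the model and a summary of the results. Section 3 contains the precise statements. Section 4 describes the algorithm and discusses extensions and remaining gaps. All proofs are in the Appendix.

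## 2 Storage of sparse sequences in a recurrent state

**Linear recurrence.** A network with $M$ nodes and $L$ channels is a pair $W\in\mathbb R^{M\times M}$, $Z\in\mathbb R^{M\times L}$. Its state starts at zero, and an input $u$ updates it by $h\leftarrow Wh+Zu$. Let $x_t\in\mathbb R^L$ be the input received $t$ steps ago. After $N\ge2$ steps the state is
$$Kx=\sum_{t=0}^{N-1}W^tZx_t,\qquad x=(x_0,\dots,x_{N-1}).$$

**Stable storage.** Let $\delta\in(0,1)$. A matrix $K$ has the restricted isometry property $\mathrm{RIP}(s,\delta)$ if
$$(1-\delta)\|x\|_2\le\|Kx\|_2\le(1+\delta)\|x\|_2\quad\text{whenever }\|x\|_0\le s .$$
We write $M_\delta(L,N,s)$ for the least number of nodes of a network with this property. A standard packing argument, recalled in Section A.3, shows that every such matrix has
$$M\ge s\qquad\text{and}\qquad M\ge c_\delta\, s\log(eLN/s)\qquad(2\le s\le LN).\tag{1}$$
Gaussian matrices attain this order [8].

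**Notations.** We put $p=LN$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise, and $\|x\|_0$ counts non-zero entries. We write $\sigma_s(x)$ for the $\ell_1$ norm of $x$ after its $s$ largest entries in modulus are removed. The letters $c,C$ denote positive constants that depend only on their subscripts and may change from line to line.

### 2.1 A network made of rotations

Choose frequencies $\theta_1,\dots,\theta_n$ and independent $m\times L$ matrices $G_1,\dots,G_n$ with independent real $\mathcal N(0,1)$ entries. The state consists of $n$ blocks $h_j\in\mathbb C^m\simeq\mathbb R^{2m}$, updated by
$$h_j\leftarrow e^{i\theta_j}h_j+(mn)^{-1/2}G_ju .\tag{2}$$
This is a real network with $M=2mn$ nodes and orthogonal $W$. We associate with it the two $n\times N$ matrices
$$\Phi^\pm_{jt}=n^{-1/2}\big(\cos(\theta_jt)\pm\sin(\theta_jt)\big).$$
For the *full grid*, meaning $n=N$ and $\theta_j=2\pi j/N$, both are orthogonal: up to the order of the rows, they are the discrete Hartley transform.

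### 2.2 Main result

Fix a density $f\in(0,1)$. The *memory length* $N_\delta(M,L,f)$ is the largest $N$ for which some network with at most $M$ nodes has $\mathrm{RIP}(\lceil fLN\rceil,\delta)$. A delay line achieves $\lfloor M/L\rfloor$ without using sparsity. For fixed $f,\delta$ and $M/L\to\infty$, we prove that
$$N_\delta(M,L,f)=\begin{cases}(1+o(1))\,\dfrac ML&\text{if }L=o(\log M),\\[3mm]\Theta\Big(\dfrac{M}{L\,f\log(e/f)}\Big)&\text{if }L\ge\dfrac{\log M}{f\log(e/f)}.\end{cases}$$
The constants in the second line depend only on $\delta$. In that regime recurrence costs only a constant factor. In the first regime it cancels the whole benefit of sparsity, however small $f$ is.

## 3 Capacity inequalities

We begin with the upper bound. The cost of recurrence appears as an additive term that does not depend on $L$.

**Theorem 1.** *Let $1\le s\le LN$. Suppose that $\Phi^+$ and $\Phi^-$ have $\mathrm{RIP}(s,\delta/3)$, as they do for the full grid. If*
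$$m\ge C\delta^{-2}\Big(\frac sn\log\frac{eLN}{s}+\log (2n)\Big),$$
*then the network (2) has $\mathrm{RIP}(s,\delta)$ with probability at least $1-4e^{-c\delta^2m}$. Consequently*
$$M_\delta(L,N,s)\le C_\delta\Big(s\log\frac{eLN}s+\min\{N\log N,\ s\log^4N\}\Big).\tag{3}$$

Bound (3) matches (1) whenever $s\log(eLN/s)\ge N\log N$. For example, differences of one-hot token sequences have at most $s=2N$ non-zero entries. For a vocabulary of size $L\ge N$ we obtain $M_\delta(L,N,2N)=\Theta(N\log L)$.

The next theorem shows that the second term in (3) cannot be deleted. It makes no assumption on the stability, normality or spectrum of $W$.

**Theorem 2.** *Let $\eta\in(0,1)$ and $1\le s\le LN$. Consider any network with $M\le(1-\eta)LN$.*

*(a) There is $x\neq0$ with $Kx=0$ and*
$$\|x\|_1^2\le C_\eta\,LN\Big(\frac L{\log N}\Big)^{3/10}\|x\|_2^2.\tag{4}$$
*In particular, if some decoder $\mathcal D$ satisfies $\|\mathcal D(Kx)-x\|_2\le\kappa\,\sigma_s(x)/\sqrt s$ for all $x$, then*
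$$\frac{s}{LN}\le C_\eta\,\kappa^2\Big(\frac L{\log N}\Big)^{3/10}.\tag{5}$$
*If $K$ has $\mathrm{RIP}(s,\delta)$, then (5) holds with $\kappa=2/(1-\delta)$.*

*(b) If every $x$ with $\|x\|_0\le s$ is the unique minimizer of $\|x'\|_1$ subject to $Kx'=Kx$, then*
$$\frac{s}{LN}\le C_\eta\Big(\frac L{\log N}\Big)^{1/8}.$$

Part (a) applies to decoders of unlimited computational power. Part (b) shows that $\ell_1$ minimization meets an obstruction of the same kind even for exactly sparse inputs and a noiseless state. Combining Theorems 1 and 2 gives the result announced in Section 2.2.

**Theorem 3.** *Let $f,\delta,\eta\in(0,1)$ and $M\ge C_{f,\delta}L$.*

*(a) If $Lf\log(e/f)\ge\log M$, then*
$$\frac{c_\delta M}{Lf\log(e/f)}\le N_\delta(M,L,f)\le\frac{C_\delta M}{Lf\log(e/f)} .$$

*(b) If $L\le c_{f,\delta,\eta}\log M$, then*
$$\Big\lfloor \frac ML\Big\rfloor\le N_\delta(M,L,f)\le\frac{M}{(1-\eta)L}.$$

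In the single-channel setting of [5, 9], a power of $\log N$ is unavoidable at every sparsity level at which the network compresses.

**Theorem 4.** *For $2\le s\le N$,*
$$M_\delta(1,N,s)\ge\min\{N/2,\ c_\delta\, s(\log N)^{3/10}\}.$$

## 4 Algorithm and discussion

### 4.1 Encoding and decoding

The network of Theorem 1 is a diagonal complex recurrence, and decoding is a convex program.

> **Algorithm 1.** Storage and recall of $s$-sparse sequences, for $2s\le LN$.
> 1. Take the full grid, and choose $m$ as in Theorem 1 for order $2s$ and $\delta=1/6$.
> 2. Draw $G_1,\dots,G_N$ and run (2) on the input stream.
> 3. Given a reading $h$ with $\|h-Kx\|_2\le\varepsilon$, return $\hat x\in\arg\min\{\|x'\|_1:\|Kx'-h\|_2\le\varepsilon\}$.

Candès [4] showed that this program is stable when the squared norms of $2s$-sparse vectors are preserved with relative error below $\sqrt2-1$. On the event of Theorem 1, all inputs therefore satisfy
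$$\|\hat x-x\|_2\le C\big(\sigma_s(x)/\sqrt s+\varepsilon\big).$$

### 4.2 Discussion

1. *Periodic weights.* A single-channel network whose weights have period $P$, observed once per period, is a time-invariant network with $P$ channels. Conversely, any $P$-channel network can be run in this way, by applying $W$ once per period and using the columns of $Z$ in turn. At a small fixed density, a period of order $\log M$ is thus necessary and sufficient to beat the delay line by a constant factor.

2. *Other sparsity bases.* Suppose that $x$ is sparse in an orthonormal basis whose elements $\psi$ satisfy $\|\sum_te^{i\theta_jt}\psi_t\|_2\le\mu$ on the full grid. Proposition 1 below covers this case, and the proof of Theorem 1 gives $M=O(\delta^{-2}(\mu^2s\log(ep/s)+N\log N))$.

3. *Typical and worst-case inputs.* Theorem 2 concerns guarantees for all sparse sequences, as in [5, 6]. It does not contradict the predictions of [9] for random sequences. It shows that at fixed density they have no uniform counterpart.

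4. *Remaining gaps.* We do not determine the best exponent in (4). For $L=1$ and $\eta=1/2$, the selection theorem of [12] shows that it cannot exceed $1$. For one channel and $s=N^a$ with fixed $0<a<1$, our bounds leave the gap between $s\log N$ and $s\log^3N$ unchanged.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 1

For $y=(y_1,\dots,y_n)\in(\mathbb R^L)^n$, write $Gy=(G_1y_1,\dots,G_ny_n)$. For a compact set $\mathcal Y$ of unit vectors, define
$$\omega(\mathcal Y)=\mathbb E\sup_{y\in\mathcal Y}\Big(\sum_{j=1}^n\langle g_j,y_j\rangle^2\Big)^{1/2},$$
where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^L$.

We use two comparison inequalities for centered Gaussian processes [8, 10]. Suppose that every increment of $X$ has variance at least that of the corresponding increment of $Y$. Then $\mathbb E\sup Y\le\mathbb E\sup X$ (Sudakov–Fernique). If moreover the index is a pair $(a,b)$, and the two variances agree for increments that keep $a$ fixed, then $\mathbb E\inf_a\sup_bY\ge\mathbb E\inf_a\sup_bX$ (Gordon). We apply them block by block; a comparison of this form also appears in [1].

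**Lemma 1.** *Put $\beta=\omega(\mathcal Y)+1+\sqrt{2\log(2n)}$. Then*
$$\sqrt m-\beta\le\mathbb E\inf_{y\in\mathcal Y}\|Gy\|_2\le\mathbb E\sup_{y\in\mathcal Y}\|Gy\|_2\le\sqrt m+\beta .$$

*Proof.* Let $g'_j$ be further independent standard Gaussian vectors in $\mathbb R^m$. For a unit vector $u\in(\mathbb R^m)^n$, set
$$Y_{y,u}=\sum_j\langle u_j,G_jy_j\rangle,\qquad X_{y,u}=\sum_j\big(\|u_j\|\langle g_j,y_j\rangle+\|y_j\|\langle g'_j,u_j\rangle\big),$$
where all norms are Euclidean. Expanding the squares shows that $\mathbb E(X_{y,u}-X_{y',u'})^2-\mathbb E(Y_{y,u}-Y_{y',u'})^2$ equals
$$\sum_j\big(\|u_j\|\|y_j\|-\|u'_j\|\|y'_j\|\big)^2+2\sum_j\big(\|u_j\|\|u'_j\|-\langle u_j,u'_j\rangle\big)\big(\|y_j\|\|y'_j\|-\langle y_j,y'_j\rangle\big).\tag{6}$$
This is non-negative. The Sudakov–Fernique and Cauchy–Schwarz inequalities give
$$\mathbb E\sup_y\|Gy\|\le\omega(\mathcal Y)+\mathbb E\max_j\|g'_j\|.$$

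For the lower bound, restrict to $u_j=\|y_j\|v_j$ with unit vectors $v_j\in\mathbb R^m$, and index the processes by $(y,v)$. Then (6) vanishes when $y=y'$, so Gordon's inequality gives
$$\mathbb E\inf_y\|Gy\|\ge\mathbb E\inf_y\sum_j\big(\|y_j\|\langle g_j,y_j\rangle+\|y_j\|^2\|g_j'\|\big)\ge\mathbb E\min_j\|g'_j\|-\omega(\mathcal Y).$$
Finally, Gaussian concentration and $\sqrt m-1\le\mathbb E\|g'_j\|\le\sqrt m$ yield $\mathbb E\max_j\big|\|g'_j\|-\sqrt m\big|\le1+\sqrt{2\log(2n)}$. $\square$

Put $y^\pm_j(x)=\sum_t\Phi^\pm_{jt}x_t$. Since the $G_j$ are real, the parallelogram identity gives
$$\|Kx\|_2^2=\frac1{2m}\big(\|Gy^+(x)\|_2^2+\|Gy^-(x)\|_2^2\big).\tag{7}$$
If $\|x\|_0\le s$, then each channel of $x$ is $s$-sparse. Summing over channels gives
$$(1-\delta/3)\|x\|_2\le\|y^\pm(x)\|_2\le(1+\delta/3)\|x\|_2.\tag{8}$$

Let $\mathcal Y^\pm$ be the set of unit vectors of the form $y^\pm(x)$ with $\|x\|_0\le s$. By (8), the corresponding $x$ satisfy $\|x\|_2\le2$. Also $|\Phi^\pm_{jt}|\le\sqrt{2/n}$. Proposition 1, proved in Section A.4, therefore gives
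$$\omega(\mathcal Y^\pm)\le C\Big(\sqrt{\tfrac sn\log\tfrac{ep}s}+\sqrt{\log(2n)}\Big).$$
Under the assumption on $m$, we get $\beta\le\delta\sqrt m/6$.

The supremum and infimum in Lemma 1 are 1-Lipschitz functions of the Gaussian entries. With probability at least $1-4e^{-\delta^2m/72}$, we thus have
$$\big|\,m^{-1/2}\|Gy\|_2-1\big|\le\delta/3\qquad\text{for all }y\in\mathcal Y^+\cup\mathcal Y^-.$$
Together with (7) and (8), this proves $\mathrm{RIP}(s,\delta)$. Taking the smallest admissible $m$, we obtain a network with
$$M\le C\delta^{-2}\big(s\log(ep/s)+n\log(2n)\big).$$

The full grid gives the term $N\log N$ in (3). For the other term we may assume that $s<N$ and that $N$ is large. Haviv and Regev [13] proved the following for any unitary $N\times N$ matrix with entries $O(N^{-1/2})$: for some $n\le C_\delta s\log^2(2s)\log N$, sampling $n$ rows uniformly and independently and rescaling by $\sqrt{N/n}$ gives $\mathrm{RIP}(s,\delta/3)$, with probability tending to one as $N\to\infty$. Apply this to the two Hartley matrices with the same sampled frequencies. Then $n\log(2n)\le C_\delta s\log^4N$, which completes the proof of (3). $\square$

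### A.2 Proof of Theorem 2

We first show that the kernel approximately contains many modulations of one slowly varying sequence. We then add modulations whose frequencies form a combinatorial cube. Their interference concentrates the sum on a small set of times.

Extend $K$ to complex inputs. Put $e(u)=\exp(2\pi iu/N)$, and use the unitary Fourier transform
$$\hat x(k)=N^{-1/2}\sum_te(-kt)x_t\in\mathbb C^L,\qquad k\in\mathbb Z_N.$$
Intervals of frequencies are understood modulo $N$.

**Lemma 2.** *Let $M\le(1-\eta)LN$, let $b\ge1$ be an integer, and suppose that $\ell=\lceil2b/\eta\rceil$ satisfies $2\ell+1\le N$. There exist $A\subset\mathbb Z_N$ and $v\in(\mathbb C^L)^N$ such that:*

1. *$|A|\ge\frac\eta4\,(3\cdot2^b)^{-2L(2\ell+1)}N$;*
2. *$\|v\|_2\le1$, $\hat v$ is supported in $[-\ell,\ell]$, and $\|\hat v(0)\|_1\ge\sqrt{\eta L}/2$;*
3. *for each $k\in A$, some $x^k\in\ker K$ lies within Euclidean distance $3\cdot2^{-b}$ of $(e(kt)v_t)_t$.*

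*Proof.* Let $T=\lfloor\eta N/2\rfloor$, and let $V$ be the space of kernel vectors that vanish for $t\ge N-T$. Then
$$\dim V\ge L(N-T)-M\ge\eta LN/2.$$
Consider the maps $E_k:V\to\mathbb C^L$ given by $E_k\xi=\hat\xi(k)$. They are contractions, so their Frobenius norms satisfy $\|E_k\|_F^2\le L$. Parseval's identity gives $\sum_k\|E_k\|_F^2=\dim V$. Hence the set $A'=\{k:\|E_k\|_F^2\ge\eta L/4\}$ has at least $\eta N/4$ elements.

Fix $k\in A'$. The average of $\|E_k^*\epsilon\|_2^2$ over $\epsilon\in\{\pm1\}^L$ is $\|E_k\|_F^2$. Choose $\epsilon$ attaining at least this average, and put $\xi^k=E_k^*\epsilon/\|E_k^*\epsilon\|_2$. This is a unit vector of $V$, and
$$\|\hat\xi^k(k)\|_1\ge|\langle\epsilon,E_k\xi^k\rangle|\ge\sqrt{\eta L}/2.$$

Let $w=\lfloor T/b\rfloor+1$, so that $w\ge\eta N/(2b)$. Let $\phi$ be the $b$-fold convolution of the uniform distribution on $\{0,\dots,w-1\}$. It is supported in $[0,T]$. Its multiplier $\gamma(j)=\sum_\tau\phi_\tau e(-j\tau)$ satisfies $\gamma(0)=1$ and $|\gamma|\le1$. For $\ell<|j|\le N/2$,
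$$|\gamma(j)|\le\big(w|\sin(\pi j/N)|\big)^{-b}\le\Big(\frac{b}{\eta|j|}\Big)^b\le2^{-b}.$$

Define $x^k_t=\sum_\tau\phi_\tau e(k\tau)\,\xi^k_{t-\tau}$. Shifting $\xi^k$ by $\tau\le T$ keeps its support inside $[0,N-1]$, and the image of the shifted sequence under $K$ is $W^\tau K\xi^k=0$. Thus $x^k\in\ker K$. There is no wrap-around, so
$$\hat x^k(k+j)=\gamma(j)\,\hat\xi^k(k+j).$$

The vector $u^k=(\hat x^k(k+j))_{|j|\le\ell}$ lies in the unit ball of $\mathbb C^{L(2\ell+1)}$. The remaining Fourier coefficients of $x^k$ have total norm at most $2^{-b}$. This unit ball can be covered by $(3\cdot2^b)^{2L(2\ell+1)}$ balls of radius $2^{-b}$. Choose the ball containing $u^k$ for the most indices $k\in A'$, and let $A$ be the set of those indices. Fix $k'\in A$, and define $v$ by $\hat v=u^{k'}$ on $[-\ell,\ell]$ and $\hat v=0$ elsewhere. The three properties follow. $\square$

The next lemma is Szemerédi's cube lemma [18], with short linear relations excluded. Cubes play the role that cosets play in Bourgain's observation on the Walsh system.

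**Lemma 3.** *Let $A\subset\mathbb Z_N$ have size $\alpha N$, and let $D,\ell,r\ge1$ be integers. Suppose that*
$$N(\alpha/2)^{2^r}\ge B:=D(4\ell+1)(2D+1)^r.$$
*Then there are $k_0,d_1,\dots,d_r\in\mathbb Z_N$ such that $k_0+\sum_i\epsilon_id_i\in A$ for all $\epsilon\in\{0,1\}^r$, and*
$$\sum_ic_id_i\notin[-2\ell,2\ell]\quad\text{for all non-zero }c\in\{-D,\dots,D\}^r.\tag{9}$$

*Proof.* Starting from $A_0=A$, we construct sets $A_i=A_{i-1}\cap(A_{i-1}-d_i)$ with $|A_i|\ge2N(\alpha/2)^{2^i}$.

A congruence $c_id\equiv a$ with $0<|c_i|\le D$ has at most $D$ solutions $d$. So at most $B$ values of $d_i$ violate (9) for some $c$ whose last non-zero entry is $c_i$. We have $|A_{i-1}|\ge2B$ and
$$\sum_d|A_{i-1}\cap(A_{i-1}-d)|=|A_{i-1}|^2 .$$
The forbidden values contribute at most $B|A_{i-1}|\le|A_{i-1}|^2/2$ to this sum. Some allowed $d_i$ therefore gives $|A_i|\ge|A_{i-1}|^2/(2N)$, which continues the induction. Take any $k_0\in A_r$. $\square$

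**Three fixed polynomials.** The mean of $|1+e^{i\theta}|^q$ over the circle is $\Gamma(1+q)/\Gamma(1+q/2)^2$. It equals $4/\pi=1.2732\ldots$ for $q=1$, and $1.0787\ldots$ for $q=1/2$. By uniform approximation, there are real trigonometric polynomials $Q_q\ge|1+e^{i\theta}|^q$, for $q\in\{1,1/2\}$, with means at most
$$\mu_1=1.274,\qquad\mu_{1/2}=1.079 .$$
There is also a trigonometric polynomial $Q_0$ with $|Q_0|\le1$ such that the mean of $(1+e^{i\theta})Q_0(\theta)$ has modulus at least $1.273$. To obtain it, take a Fejér mean of high order of $(1+e^{-i\theta})/|1+e^{i\theta}|$. Let $D$ be an absolute constant bounding the degrees of $Q_1$, $Q_{1/2}$ and $(1+e^{i\theta})Q_0$.

**Choice of parameters.** Put $R=(\log N)/L$. We use Lemma 2 with $b=2r$. Then
$$\ell\le C_\eta r,\qquad \log(2/\alpha)\le C_\eta Lr^2,\qquad \log B\le C_\eta r.$$
The hypotheses of Lemmas 2 and 3 therefore hold if $C'_\eta r^22^r\le R$, for a suitable constant $C'_\eta$. Let $r$ be the largest such integer.

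If $R$ is bounded in terms of $\eta$, then (4) and part (b) are trivial, because $\ker K\ne0$, $\|x\|_1^2\le p\|x\|_2^2$ and $s\le p$. We may thus assume that $r$ exists and that $3\cdot2^{-r}\le\sqrt\eta/4$. By maximality,
$$R\le C_\eta r^22^r.\tag{10}$$

**A concentrated kernel vector.** With the cube of Lemma 3, define
$$x=\sum_{\epsilon\in\{0,1\}^r}x^{k_0+\sum_i\epsilon_id_i},\qquad\rho(t)=\prod_{i=1}^r\big(1+e(d_it)\big),\qquad y_t=e(k_0t)\rho(t)v_t .$$
Then $x\in\ker K$ and
$$\|x-y\|_2\le2^r\cdot3\cdot2^{-2r}\le\sqrt\eta/4.\tag{11}$$

By (9), the $2^r$ modulations of $v$ that make up $y$ have disjoint spectra. Also $\|v\|_2\ge\|\hat v(0)\|_1/\sqrt L\ge\sqrt\eta/2$. With (11), this gives
$$\|x\|_2\ge2^{r/2}\sqrt\eta/4.\tag{12}$$

Let $q\in\{1,1/2\}$. Expanding the product and using (9), we find
$$\sum_t|\rho(t)|^q\le\sum_t\prod_iQ_q(2\pi d_it/N)\le N\mu_q^r.$$
The support of $\hat v$ gives $\|v_t\|_2^2\le(2\ell+1)/N$, and Hölder's inequality gives $\sum_l|v_{t,l}|^q\le L^{1-q/2}\|v_t\|_2^q$. Similarly, (11) gives $\sum_{t,l}|x_{t,l}-y_{t,l}|^q\le p^{1-q/2}$. Therefore
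$$\sum_{t,l}|x_{t,l}|^q\le2\,p^{1-q/2}(2\ell+1)^{q/2}\mu_q^r.\tag{13}$$

Finally, expand $P(t)=\rho(t)\prod_iQ_0(2\pi d_it/N)$ in characters. By (9), its constant term $P_0$ has modulus at least $1.273^r$, and its other frequencies lie outside $[-2\ell,2\ell]$. Hence $\sum_tP(t)v_t=P_0\sqrt N\,\hat v(0)$. Since $|P|\le|\rho|$, we get $\|y\|_1\ge1.273^r\sqrt{\eta p}/2$. With (11), this gives
$$\|x\|_1\ge1.273^r\sqrt{\eta p}/4.\tag{14}$$

**Proof of (a).** Since $K$ is real, the real and imaginary parts of $x$ lie in its kernel. Both satisfy (13), and one of them, say $x'$, has $\|x'\|_2\ge\|x\|_2/\sqrt2$. By (12) and (13),
$$\frac{\|x'\|_1^2}{p\,\|x'\|_2^2}\le C_\eta\, r\,(1.274^2/2)^r\le C_\eta\, r\,(0.8116)^r.$$
As $0.8116<2^{-3/10}=0.8122\ldots$, inequality (10) bounds the right side by $C_\eta R^{-3/10}$. This proves (4).

A decoder as in the statement has $\mathcal D(0)=0$. Applying its guarantee to $x'$ gives $\|x'\|_2\le\kappa\|x'\|_1/\sqrt s$, and (5) follows.

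Under $\mathrm{RIP}(s,\delta)$, split $x'$ into blocks $x'_{(0)},x'_{(1)},\dots$ of $s$ entries, in decreasing order of modulus. Then $\sum_{j\ge1}\|x'_{(j)}\|_2\le\|x'\|_1/\sqrt s$. Since $Kx'=0$, we also have
$$(1-\delta)\|x'_{(0)}\|_2\le(1+\delta)\sum_{j\ge1}\|x'_{(j)}\|_2.$$
Hence $\|x'\|_2\le\frac2{1-\delta}\|x'\|_1/\sqrt s$, and (5) follows again.

**Proof of (b).** Let $x''$ be the real or imaginary part of $x$, chosen so that $\|x''\|_1\ge\|x\|_1/2$. Let $S$ index its $s$ largest entries in modulus. The vectors $x''_S$ and $-x''_{S^c}$ are distinct and have the same image, so the hypothesis implies $\sigma_s(x'')>\|x''\|_1/2$.

Put $\Sigma=\sum_{t,l}|x''_{t,l}|^{1/2}$. Every entry outside $S$ satisfies $|x''_{t,l}|^{1/2}\le\Sigma/s$, so $\sigma_s(x'')\le\Sigma^2/s$. By (13) and (14),
$$\frac sp\le\frac{2\Sigma^2}{p\,\|x''\|_1}\le C_\eta\sqrt r\,(1.079^2/1.273)^r\le C_\eta\sqrt r\,(0.9146)^r.$$
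Since $0.9146<2^{-1/8}=0.9170\ldots$, the claim follows from (10). $\square$

### A.3 Proofs of Theorems 3 and 4

We first recall why (1) holds. Injectivity on a coordinate subspace gives $M\ge s$. For $k=\lfloor s/2\rfloor$, there are at least $(p/4k)^{k/2}$ subsets of $\{1,\dots,p\}$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements [8, Chapter 10]. The images of their normalized indicators are $(1-\delta)$-separated and lie in a ball of radius 2. Comparing volumes gives $(p/4k)^{k/2}\le(1+4/(1-\delta))^M$. Together with $M\ge s$, this proves (1).

*Theorem 3(a).* Write $H=Lf\log(e/f)$. Take $N=\lfloor c_\delta M/H\rfloor$ with $c_\delta\le1$, and $s=\lceil fLN\rceil$. For $M/L$ large enough, we have $2\le N\le M$ and $2\le s\le2fLN$. Hence
$$s\log(ep/s)+N\log N\le2NH+N\log M\le3c_\delta M.$$
For small $c_\delta$, bound (3) provides a network with at most $M$ nodes. The upper bound on the memory length follows from (1), because $s\log(ep/s)$ is increasing on $(0,p]$.

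*Theorem 3(b).* The delay line gives the first inequality. Suppose that $L\le c\log M$ with $c\le1$, and that some $N>M/((1-\eta)L)$ is achievable. Then $N\ge M/L\ge\sqrt M$, so (5) gives $f\le C_{\eta,\delta}(2c)^{3/10}$. This is false for small enough $c$. $\square$

*Theorem 4.* Suppose that $M\le N/2$. Restrict $K$ to the $2M$ most recent inputs and apply (5) with $L=1$ and $\eta=1/2$. This gives $M\ge c_\delta s(\log 2M)^{3/10}$. If $s\ge\sqrt N$, we conclude from $M\ge s$. If $s<\sqrt N$, then (1) already gives $M\ge c_\delta s\log N$. $\square$

### A.4 Control of the Gaussian process

It remains to bound $\omega(\mathcal Y)$. By duality, it is the expected supremum of $\sum_jw_j\langle g_j,y_j\rangle$ over $y\in\mathcal Y$ and unit weight vectors $w$. The difficulty is that the weights may depend on all the $g_j$. We show that, at an additive cost of order $\sqrt{\log (2n)}$, each weight may be chosen before its own Gaussian vector is revealed. Backward induction of this kind is familiar from the minimax analysis of online learning [16].

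**Proposition 1.** *Let $y_1,\dots,y_n:\mathbb R^p\to\mathbb R^L$ be linear maps whose matrices have all columns of norm at most $\mu/\sqrt n$. Let $\mathcal X=\{x:\|x\|_0\le s,\ \|x\|_2\le2\}$, and let $\mathcal Y$ be a compact set of unit vectors of the form $(y_j(x))_{j\le n}$ with $x\in\mathcal X$. Then*
$$\omega(\mathcal Y)\le14\,\mu\sqrt{\frac sn\log\frac{ep}s}+36\sqrt{\log(2n)} .$$

*Proof.* **Step 1: discretization.** Let $\mathcal A$ be the set of numbers $\pm2^{-k}$, with $k$ an integer, whose modulus lies in $[n^{-1/2},1]$. Then $|\mathcal A|\le2n$. A *word* is a sequence $\pi=((j_1,a_1),\dots,(j_n,a_n))$ in which $(j_i)$ is a permutation of $\{1,\dots,n\}$ and
$$a_i\in\mathcal A,\qquad|a_1|\ge\dots\ge|a_n|,\qquad\sum_ia_i^2\le12 .$$
We write $\pi_{\le i}$ for its prefix of length $i$. For $z_1,\dots,z_n\in\mathbb R^L$, define
$$V_n(\pi;z_1,\dots,z_n)=\sup\Big\{\sum_ia_i\langle z_i,y_{j_i}(x)\rangle:\ x\in\mathcal X,\ \ \|y_{j_i}(x)\|_2\le|a_i|\text{ for all }i\Big\}.$$
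The feasible set is compact and contains $0$. We claim that
$$\sup_{y\in\mathcal Y}\Big(\sum_j\langle g_j,y_j\rangle^2\Big)^{1/2}\le\max_\pi V_n(\pi;g_{j_1},\dots,g_{j_n}).\tag{15}$$

Fix $y\in\mathcal Y$, and write the corresponding quantity on the left as $\sum_jw_j|\langle g_j,y_j\rangle|$ for a non-negative unit vector $w$. Round $\max\{w_j,\|y_j\|_2,n^{-1/2}\}$ up to a power of two, and give it the sign of $\langle g_j,y_j\rangle$, taking either sign at zero. The squares of these numbers sum to at most $4\cdot3=12$. Sorting them by modulus produces a word that proves (15).

**Step 2: a sequential game.** Let $\zeta$ be a fresh standard Gaussian vector in $\mathbb R^L$. For $i=n,\dots,1$, define
$$V_{i-1}(\pi_{\le i-1};z_1,\dots,z_{i-1})=\max_{(j_i,a_i)}\mathbb E_\zeta V_i(\pi_{\le i};z_1,\dots,z_{i-1},\zeta).$$
The maximum runs over the pairs that extend $\pi_{\le i-1}$ to a prefix of a word.

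The constraint $\|y_{j_k}(x)\|_2\le|a_k|$ makes $V_n$ an $a_k^2$-Lipschitz function of $z_k$. Expectations and maxima preserve this property. So $V_i$ is $a_k^2$-Lipschitz in $z_k$ for every $k\le i$.

For a prefix $\pi_{\le i}$, put
$$\Delta_i=V_i(\pi_{\le i};g_{j_1},\dots,g_{j_i})-\mathbb E_\zeta V_i(\pi_{\le i};g_{j_1},\dots,g_{j_{i-1}},\zeta).$$
The subtracted term is at most $V_{i-1}(\pi_{\le i-1};g_{j_1},\dots,g_{j_{i-1}})$. Every word therefore satisfies
$$V_n(\pi;g_{j_1},\dots,g_{j_n})\le V_0+\sum_{i=1}^n\Delta_i.\tag{16}$$

**Step 3: a union bound over prefixes.** Fix a prefix of length $k$. Its indices are distinct, so $g_{j_1},\dots,g_{j_k}$ are independent. Gaussian concentration gives
$$\mathbb E\big[e^{\lambda\Delta_i/a_i^2}\mid g_{j_1},\dots,g_{j_{i-1}}\big]\le e^{\lambda^2/2}.$$
Hence $S_k=\sum_{i\le k}\Delta_i/a_i^2$ satisfies $\mathbb P(S_k>k\lambda)\le e^{-k\lambda^2/2}$ for $\lambda>0$.

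The variable $S_k$ is determined by the prefix, and there are at most $(2n^2)^k$ prefixes of length $k$. Let $\Lambda$ be the maximum of $0$ and of $S_k/k$ over all $k$ and all prefixes. Then
$$\mathbb P(\Lambda>\lambda)\le\min\Big\{1,\sum_{k\ge1}\big(2n^2e^{-\lambda^2/2}\big)^k\Big\}\le4n^2e^{-\lambda^2/2}.$$
It follows that $\mathbb E\Lambda^2\le2\log(4n^2)+2$, and so $\mathbb E\Lambda\le3\sqrt{\log(2n)}$.

Set $a_{n+1}=0$. Since $a_k^2$ is non-increasing, summation by parts gives, for all words simultaneously,
$$\sum_i\Delta_i=\sum_k(a_k^2-a_{k+1}^2)S_k\le\Lambda\sum_kk(a_k^2-a_{k+1}^2)=\Lambda\sum_ka_k^2\le12\Lambda .$$
With (15) and (16), we obtain
$$\omega(\mathcal Y)\le V_0+36\sqrt{\log(2n)}.\tag{17}$$

**Step 4: the value of the game.** Let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors. Choose $(j_i,a_i)$ successively as the first maximizer in the definition of $V_{i-1}$, evaluated at $\zeta_1,\dots,\zeta_{i-1}$. These choices are predictable, and they form a word $\pi$. By the tower property,
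$$V_0=\mathbb E\,V_n(\pi;\zeta_1,\dots,\zeta_n)\le\mathbb E\sup_{x\in\mathcal X}\langle\Xi,x\rangle,\qquad\Xi=\sum_{i=1}^na_i\,y_{j_i}^\top\zeta_i\in\mathbb R^p .$$

Each coordinate $\Xi_c$ is a sum of conditionally Gaussian martingale increments. Their conditional variances add up to at most $\tau^2=12\mu^2/n$. We apply the classical exponential martingale bound entry by entry, as is done for autoregressive noise in [17], and obtain $\mathbb Ee^{\lambda\Xi_c}\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(2\tau^2))$ yields $\mathbb Ee^{\Xi_c^2/(4\tau^2)}\le\sqrt2$.

Let $U$ be the sum of the $s$ largest values of $\Xi_c^2$. Jensen's inequality, applied twice, gives
$$\exp\Big(\frac{\mathbb EU}{4\tau^2s}\Big)\le\frac1s\sum_{c=1}^p\mathbb Ee^{\Xi_c^2/(4\tau^2)}\le\frac{\sqrt2\,p}s .$$
This step needs no independence between coordinates. Therefore
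$$V_0\le2\sqrt{\mathbb EU}\le4\tau\sqrt{s\log(ep/s)}\le14\,\mu\sqrt{\frac sn\log\frac{ep}s}.$$
Substituting in (17) proves the proposition. $\square$
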